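# Lifted MAP-LP Reparametrization by a Single Involution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mladenov, Globerson and Kersting showed that lifted MAP-LP inference in an Ising model can be carried out as ordinary inference in a smaller model. That model is at most twice the size of the lifted factor graph, and it is the smallest model LP-equivalent to the input. We give a short, self-contained proof. Solutions are transferred by taking the expectation of three inequalities at a random factor, so no theory of lifted linear programs is needed. The small model is given by one replacement rule, and it is sound because that rule is invariant under an involution. We also show that the size bound requires allowing several factors on one pair of variables, and we give a substitute for solvers that forbid this.

## 1 INTRODUCTION

Graphical models obtained from relational descriptions often contain many variables and factors that play the same role. Lifted inference merges them and works with the quotient. For the linear programming relaxation of MAP inference (MAP-LP), this loses nothing [3, 4]. The quotient, however, may contain loops, that is, factors whose two arguments have been merged. Standard message-passing solvers do not accept such factors.

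Mladenov, Globerson and Kersting [6] removed this obstacle. Their main result has three parts (Thms. 6–8 there). First, models with a common quotient, called LP-equivalent, can exchange feasible and optimal MAP-LP solutions. Second, one can build in linear time a loopless model with a given quotient and at most twice its size. Third, starting from the coarsest quotient, no LP-equivalent model is smaller. The approach was later extended to concave free energies [7].

The proof in [6] passes from partitions of the factor graph to partitions of the LP matrix, and then invokes the dimension reduction theorem of Grohe *et al.* [4]. It sorts the nodes of the quotient into five types, builds the model in three stages, and checks the result by cases. Two verifications, the form of the lifted LP and the equitability of the new partition, are only sketched. We are not aware of an earlier simplification.

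We simplify the argument in two places. **(1)** One expectation replaces the matrix partitions and the theorem of [4]. **(2)** One rule replaces the node types and the stages. Its classes are the orbits of an involution, so the case analysis disappears. For minimality we keep the counting idea of [6], and we also cover competitors that are equivalent to the input through a finer partition.

The ingredients have precedents. Bui *et al.* [3] read the lifted LP of an orbit partition as the MAP-LP of a lifted graph. Averaging over classes is the mechanism behind [4], and related invariance results hold for valued constraint satisfaction [1]. Our rule is the classical bipartite double cover, collapsed at the variables without loops. Double covers of binary models appear in the work of Ruozzi and Jebara [8] and are closely related to roof duality [5].

Section 2 fixes the definitions, Section 3 contains the whole proof, and Section 4 examines parallel factors.

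## 2 BACKGROUND

We set up the definitions so that a model and its quotient are objects of the same kind.

**MAP Inference in MRFs.** A *model* $I=(V,E,\theta)$ is a finite multigraph with a real weight $\theta_x$ for each *element* $x\in V\cup E$. Its vertices are called *variables* and its edges *factors*. A loopless model defines an Ising distribution on $\{0,1\}^V$, with unary parameters $\theta_v$ and pairwise parameters $\theta_e$.

For any model, with or without loops, MAP-LP$(I)$ maximizes $\theta\cdot\mu$ over all $\mu\in[0,1]^{V\cup E}$ such that

$$\mu_e\le\mu_u,\qquad \mu_e\le\mu_v,\qquad \mu_u+\mu_v-\mu_e\le 1 \tag{1}$$

for every factor $e$ with ends $u,v$.

Counting unary factors, the factor graph of $I$ has $|V|$ variable nodes, $|V|+|E|$ factor nodes and $|V|+2|E|$ edges. It therefore suffices to compare sizes through $|V|$ and $|E|$. The factor graph is simple exactly when $I$ is loopless. Two factors may have the same ends, as they may in the output of the construction in [6]. Section 4 shows that this cannot be avoided.

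**Equitable Partitions (EPs).** For pairwise factors, the usual notion reads as follows. The classes of unary factors mirror those of the variables and need no separate mention.

**Definition 1** (Equitable partition). *A partition $\mathcal P$ of the elements of a loopless model into variable classes and factor classes is equitable if $\theta$ is constant on each class, and each factor class $Q$ has two variable classes $P,R$ (its ends, possibly equal) such that:*

**(a)** *every factor in $Q$ has one end in $P$ and the other in $R$;*

**(b)** *all variables in $P$ meet the same number of factors in $Q$, and likewise for $R$.*

The numbers in (b) are positive, since $Q$ is nonempty. The *coarsest* EP is the one that every EP refines. It exists, and color refinement finds it in time $O((n+m)\log n)$ on a factor graph with $n$ nodes and $m$ edges [2]. As in [6], this standard fact serves only to supply the input partition.

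**Quotients and Lifted MAP-LPs.** The *quotient* $I/\mathcal P$ is the model whose elements are the classes, with ends as in Def. 1. The weight of a class is the total weight of its members.

The lifted LP arises from MAP-LP$(I)$ by substituting one unknown $z_C$ for all coordinates in a class $C$ and dropping repeated constraints. By Def. 1(a), it is exactly MAP-LP$(I/\mathcal P)$. Conversely, the lifted LP determines the quotient: its constraints $z_P+z_R-z_Q\le1$ list the factors with their ends, and its objective lists the weights. Hence Def. 5 of [6], which asks for equal lifted LPs, can be stated as follows.

**Definition 2** (LP-equivalence). *Loopless models $I$ and $J$ are LP-equivalent if they have EPs whose quotients are isomorphic as weighted multigraphs.*

## 3 REPARAMETRIZATION BY AN INVOLUTION

We first move solutions between a model and its quotient. We then build a smallest loopless model with that quotient.

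**LP-equivalence of MRFs.** Given an EP of $I$, define the *copying* and *averaging* maps

$$(B_Iz)_x=z_C\quad(x\in C),\qquad\qquad (\widehat B_I\mu)_C=\frac1{|C|}\sum_{x\in C}\mu_x .$$

**Theorem 3** (Transfer). *The maps $B_I$ and $\widehat B_I$ between MAP-LP$(I/\mathcal P)$ and MAP-LP$(I)$ preserve feasibility, objective value and optimality. Hence, if $I$ and $J$ are LP-equivalent, so do the maps $B_I\widehat B_J$ and $B_J\widehat B_I$ between their MAP-LPs.*

*Proof.* Both maps keep coordinates in $[0,1]$. Both preserve the objective, because $\theta$ is constant on classes and a class carries its total weight. The constraints on $B_Iz$ at a factor $e\in Q$ are those on $z$ at $Q$, so copying preserves feasibility.

Now let $\mu$ be feasible for $I$, and let $Q$ have ends $P,R$. Draw $e$ uniformly from $Q$ and call its ends $u\in P$ and $v\in R$, ordering them by a fair coin if $P=R$. By Def. 1(b), $u$ is uniform on $P$ and $v$ is uniform on $R$. Taking expectations in (1) gives the constraints on $\widehat B_I\mu$ at $Q$.

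The two LPs thus attain the same objective values, so optima go to optima. □

**Finding equivalent MRFs.** To remove the loops of a quotient, we give a twin to each variable that carries one. Below, $PR$ denotes an unordered pair, and a set whose two listed members coincide has just one member.

> **Algorithm 1:** Removing loops.
>
> **Input:** a model $K$. **Output:** a model $D(K)$ made of copies of the elements of $K$.
>
> 1. For each variable $P$, let $P'$ be a new variable if $P$ carries a loop, and let $P'=P$ otherwise. The copies of $P$ are the members of $\{P,P'\}$.
> 2. For each factor $Q$ with ends $P,R$, place one copy of $Q$ on each member of $\{PR',\,P'R\}$.
> 3. Divide the weight of each element equally among its copies.

The algorithm does constant work per element. It makes two copies of each *variable with a loop* and of each *non-loop factor meeting such a variable*, and one copy of everything else.

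**Theorem 4** (Soundness). *Let $K=I/\mathcal P$. Then $D(K)$ is loopless and LP-equivalent to $I$. It has at most twice as many variables, and at most twice as many factors, as $K$.*

*Proof.* A copy of a non-loop joins copies of different variables, and the copy of a loop at $P$ joins $P$ to $P'\ne P$. So $D(K)$ is loopless.

Group together the copies of each element. These classes have at most two members, have constant weight, and satisfy Def. 1(a). The involution that exchanges every $P$ with $P'$ also exchanges $PR'$ with $P'R$. It therefore maps the copies of any factor $Q$ that meet $P$ bijectively onto those that meet $P'$, which is Def. 1(b). The ends and total weights of the classes are those of $K$, so the quotient is $K$. □

**Theorem 5** (Minimality). *Let $\mathcal P$ be an EP of $I$. Let $J$ be a loopless model with an EP $\mathcal T$ such that $J/\mathcal T\cong I/\mathcal S$, where $\mathcal S$ is an EP equal to or finer than $\mathcal P$. Then $J$ has at least as many variables, and at least as many factors, as $D(I/\mathcal P)$. In particular, if $\mathcal P$ is the coarsest EP, this holds for every $J$ that is LP-equivalent to $I$.*

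*Proof.* Label the elements of $J$ by their images under

$$J\longrightarrow J/\mathcal T\cong I/\mathcal S\longrightarrow I/\mathcal P .$$

These maps are onto and preserve ends, so every label occurs. Moreover:

$(*)$ *If $P$ is an end of $Q$, then every variable labeled $P$ meets a factor labeled $Q$.*

Indeed, let $v$ have label $P$, and pick $u\in P$ in the $\mathcal S$-class matched with the class of $v$. By Def. 1(b) for $\mathcal P$, $u$ meets some $e\in Q$. By Def. 1(b) for $\mathcal T$, $v$ then meets a factor in the class matched with the $\mathcal S$-class of $e$. This factor has label $Q$.

Suppose $P$ carries a loop. A factor of $J$ labeled by that loop has two distinct ends, both labeled $P$. If $Q$ is a non-loop meeting $P$, then by $(*)$ each of these two variables meets a factor labeled $Q$. The two factors differ, since such a factor has only one end labeled $P$. Thus every element that Alg. 1 copies twice occurs at least twice as a label. □

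This completes the proof of the result of [6]. To solve MAP-LP$(I)$, run any MAP-LP solver on $D(I/\mathcal P)$, average over copies, and assign each average to the corresponding class of $I$.

**General pairwise MRFs.** The theorems of [6] are stated for Ising models, with a footnote on general pairwise MRFs. For these, we order the two ends of each factor. Weights become tables, and (1) is replaced by the linear condition that $\mu_e$ is a joint distribution with marginals $\mu_u$ and $\mu_v$. Def. 1 and $(*)$ are read separately for first and second ends.

Thm. 3 then needs no coin, and Alg. 1 uses the ordered pairs $(P,R')$ and $(P',R)$. The only other change is that a loop $Q$ at $P$ receives two copies. Both are necessary, because each of the two variables labeled $P$ in the proof of Thm. 5 is the first end of a factor labeled $Q$.

## 4 ILLUSTRATION

We return to Ising models. The word "simple" is applied in [6] both to factor graphs and to the graph on the variables. The second use is stricter, as it excludes parallel factors. This raises two questions, neither of which affects the proof above. **(Q1)** Does the size bound for LP-equivalent models survive if parallel factors are forbidden? **(Q2)** If not, can a solver that forbids them still work on a model of twice the lifted size?

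For **(Q1)**, take the complete graph on an even number $n\ge4$ of variables of equal weight. Split its edges into $n-1$ perfect matchings, and give each matching its own weight. The coarsest quotient has one variable and $n-1$ loops, so Alg. 1 returns two variables joined by $n-1$ factors. By $(*)$, every variable of an LP-equivalent model meets at least $n-1$ factors. Without parallel factors, such a model needs at least $n$ variables. So the answer is no, and the size bound of [6] must be read with simple *factor* graphs.

The answer to **(Q2)** is yes, provided we ask for optimal solutions rather than equal lifted LPs. We merge factors of equal sign and then apply the signed double cover of [8].

**Proposition 6.** *From $K=I/\mathcal P$ one can build a model with neither loops nor parallel factors, and with at most twice as many variables and factors as $K$, whose MAP-LP has the same optimal value as that of $I$. Each of its optima yields an optimum of MAP-LP$(I)$.*

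*Proof.* Fix the variable coordinates of $z$ in MAP-LP$(K)$. For a factor $Q$ with ends $P,R$, the coordinate $z_Q$ ranges over the nonempty interval

$$\big[\max(0,z_P+z_R-1),\ \min(z_P,z_R)\big].$$

The upper endpoint is optimal if $\theta_Q\ge0$, and the lower one if $\theta_Q<0$. Merge factors with the same ends and the same sign by adding their weights, counting zero as positive. Then delete each nonnegative loop and add its weight to its variable. For every choice of variable coordinates, the resulting model $K^\circ$ has the same best objective value as $K$.

Run Alg. 1 on $K^\circ$ with two changes: every variable gets a new twin, and nonnegative factors are placed on $\{PR,\,P'R'\}$. Two distinct variables of $K^\circ$ share at most one factor of each sign, and the copies of these factors occupy different pairs. Each variable $P$ has at most one loop, which is negative and is placed on $PP'$. So the output has neither loops nor parallel factors. The involution also preserves $\{PR,P'R'\}$, so the output has quotient $K^\circ$ by the proof of Thm. 4.

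By Thm. 3, averaging an optimum of the output gives an optimum for $K^\circ$. Keep its variable coordinates and set each factor coordinate of $K$ to its optimal endpoint. This gives an optimum for $K$, and copying gives one for $I$. Each step preserves the objective value. □

## 5 CONCLUSIONS

The reparametrization theorem of [6] rests on three elementary facts. The ends of a random factor in a class are uniform in their own classes, which transfers solutions. Exchanging twins preserves the replacement rule, which gives soundness. A loop forces two copies of its variable and of each non-loop factor at that variable, which gives minimality. Parallel factors are necessary for LP-equivalence within twice the lifted size, but for Ising models they can be avoided when only optimal solutions are wanted.
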